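# A Square-Root Law for Collaborative Language Modeling with a Generalist and Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized language models often combine a generalist, shared by all users, with specialists that stay on each device. A personal router mixes them at every token. This makes training non-convex, because each unknown router decides which tokens carry information about the unknown generalist. We show that such a mixture can be learned whenever the generalist can be trained on its own, and we determine the optimal cost of this reduction. Let $\Gamma$ be the approximation error of the mixture plus its total description length per training token. With unlimited computation, excess log-perplexity $\Gamma$ is achievable. We give an algorithm that achieves $O(\sqrt\Gamma)$ with polynomially many calls to an empirical risk minimization oracle for the generalist class. The guarantee holds for arbitrary bounded experts, arbitrary soft or hard routers, and arbitrary data and resource heterogeneity. We prove a matching lower bound for each term of $\Gamma$ when no user has enough data to learn the generalist alone. The key is an identity that separates the generalist from all routers. It also gives global convergence of alternating minimization for convex classes with soft routing.

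## 1. Introduction

Language models are increasingly fine-tuned on personal devices. A single device has little data, so users have good reason to collaborate. However, they write about different topics, disagree about many next tokens, and can store models of different sizes.

Fan et al. (2025) address these differences with CoMiGS, a mixture of generalists and specialists. In its main configuration, all users share one generalist, each user holds as many specialists as the device permits, and a local router combines them token by token. The intent is to learn common knowledge from everyone's data and personal knowledge from one's own.

Their convergence theory leaves open whether this can be achieved. One of their theorems assumes that the alternating updates contract. The other is proved for one user with linear experts, using a relaxed objective that is regularized until it is strongly convex. If the experts obey the same constraints, symmetry forces them to coincide at its unique minimizer.

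The difficulty is circular. Training the generalist seems to require knowing which tokens each user sends to it. A user cannot tell which tokens these are without a good generalist, and has too little data to train one. We ask the following question.

> Given a procedure that trains one shared model, can we learn the whole routed mixture, with all users sharing the sample cost of the generalist?

We show that we can. When gates are written as odds against the generalist, the prediction error is bounded by a sum of two correlations. One involves no router, and the other does not involve the generalist. Separate learners can then drive both to zero.

Suppose that the generalist class has log-cardinality $D$, the local class of user $i$ has complexity $d_i$, and the best mixture has excess log-perplexity at most $\Delta$. For $2T$ training tokens in total, put
$$\Gamma=\Delta+\frac{D+\sum_i d_i}{T}.\tag{1}$$
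Our contributions are the following.

- We give an algorithm with excess log-perplexity $O(\sqrt\Gamma)$ that makes $O(T^{3/2})$ calls to an empirical risk minimization (ERM) oracle for the generalist (Theorem 3.1). It needs no convexity, separation, similarity between users, or special initialization.
- We prove that $\sqrt\Gamma$ is optimal for every learner that makes polynomially many oracle calls, even with unlimited other computation (Theorem 4.1). The approximation, shared and local terms each incur the square root.
- We show that polynomial sample and oracle complexity remain possible when the local classes are also available only through oracles (Theorem 3.2).
- We prove that alternating between local and shared minimization converges to the global optimum from any initialization, for well-specified convex classes with soft routers (Theorem 3.3).

## 2. Related Work

**Guarantees for Personalized Collaboration.** The closest positive result is federated residual learning (Agarwal et al., 2020). It spreads the cost of a global model over users, but requires a loss that is jointly convex in the global and local parameters. Learned gates violate this requirement. Mansour et al. (2020) prove generalization bounds for interpolation with one weight per user. Pillutla et al. (2022) allow non-convex models and obtain stationary points. For users that choose among several shared classifiers, Deng & Qiao (2024) prove sample bounds and NP-hardness of joint ERM, and give efficient learners in two special cases.

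**Mixture of Global and Local Experts.** Input-dependent gates between shared and private models are used by Peterson et al. (2019), Yi et al. (2024) and Fan et al. (2025). For a single data source, Candocia et al. (2026) prove global convergence for linear experts under a separation condition. He et al. (2026) bound the cost of learning a router, with the learning error of the experts as a term in the bound. We know of no earlier oracle-efficient global guarantee for learning a general shared expert together with personal token-level routers.

**Learning with Optimization Oracles.** Our proofs use several known ideas.

- Clearing a positive denominator is classical in rational approximation (Cheney & Loeb, 1961). Updating on raw residuals in place of gradients appears in GLMtron (Kakade et al., 2011).
- Our local update is Prod (Cesa-Bianchi et al., 2007), used as in prediction with sleeping experts (Freund et al., 1997).
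- Gaussian perturbations on observed contexts give oracle-efficient online classification under unknown input distributions (Buzaglo & Hazan, 2026; Voitovych et al., 2026). Okoroafor (2026) applies them to multicalibration. We prove the vector-valued variant that we need, using smoothed potentials (Abernethy et al., 2014) and the argument of Blackwell (1956).
- Our lower bound is in a black-box model like that of Hazan & Koren (2016). It uses the geometry of random sign polytopes (Montgomery-Smith, 1990; Giannopoulos & Hartzoulaki, 2002) and soft covering (Wyner, 1975).

## 3. Method

### 3.1. Notions and Problem Setup

There are $N$ users, a finite set of contexts $\mathcal X$, and a vocabulary $[V]$. An example consists of a pair $z=(i,x)$, drawn from an unknown distribution $\mu$ over users and contexts, and a next token $y\sim P_z$. The learner receives $2T$ independent examples. We place no restriction on $\mu$ or $P_z$.

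A frozen model supplies logits $h_0(x)$. A correction $h\in\mathbb R^V$ predicts $p_h=\operatorname{softmax}(h_0(x)+h)$. The risk of a predictor $\hat p$ is its excess log-perplexity,
$$R(\hat p)=\mathbb E_{z\sim\mu}\,\mathrm{KL}(P_z\,\|\,\hat p_z).$$

An *expert* is a map from $\mathcal X$ to the Euclidean ball of radius $B\ge1$ in $\mathbb R^V$. The generalist lies in a class $\mathcal G$ of experts with $\log|\mathcal G|\le D$, where $D\ge1$. For example, $D$ can be the number of bits in its parameters.

A *gated specialist* $\eta=(\pi_\eta,s_\eta)$ consists of a gate $\pi_\eta:\mathcal X\to[0,1]$ and an expert $s_\eta$. User $i$ has a finite nonempty dictionary $\mathcal H_i$ of gated specialists and a budget $k_i\ge1$. We set $d_i=k_i\log(3|\mathcal H_i|)$. A *mixture* has the form
$$h^\star(i,x)=\Big(1-\sum_{\eta\in\mathcal S_i}\pi_\eta(x)\Big)g^\star(x)+\sum_{\eta\in\mathcal S_i}\pi_\eta(x)s_\eta(x),\tag{2}$$
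where $g^\star\in\mathcal G$, and $\mathcal S_i\subseteq\mathcal H_i$ has at most $k_i$ members whose gates have disjoint supports. We let $\Delta$ be an upper bound on the risk of the best mixture.

Already $k_i=1$ covers softmax and top-$k$ routing over any number of specialists. Take $\pi_\eta$ to be their total gate and $s_\eta$ their gate-weighted average. A larger $k_i$ lets the user assemble a model from a small dictionary.

**The Oracle.** The learner accesses $\mathcal G$ only through an ERM oracle. Given contexts $x_l$ and losses $c_l:\mathbb R^V\to\mathbb R$, the oracle returns a minimizer of $\sum_l c_l(g(x_l))$ over $\mathcal G$. It represents any procedure for training one shared model. Our algorithm uses only linear losses, while our lower bound allows all losses.

**The Statistical Benchmark.** There are at most $e^{D+\sum_i d_i}$ mixtures. Bayesian prediction with a uniform prior has cumulative log loss within $D+\sum_i d_i$ of each of them. Its predictor at a random round therefore has expected risk at most $\Gamma$. This procedure enumerates $\mathcal G$.

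Throughout, $C$ and $c$ denote positive absolute constants.

### 3.2. An Odds Formulation

Fix a user and a context, and let $h^\star=(1-\pi)g^\star+\pi s$ with $\pi<1$. Write $a=\pi/(1-\pi)$. For every prediction $h$,
$$(g^\star-h)+a(s-h)=(1+a)(h^\star-h).\tag{3}$$
If $P=p_{h^\star}$, then $\langle P-p_h,h^\star-h\rangle=\mathrm{KL}(P\|p_h)+\mathrm{KL}(p_h\|P)$. Hence
$$\mathrm{KL}(P\|p_h)\le\langle P-p_h,\,g^\star-h\rangle+a\langle P-p_h,\,s-h\rangle.\tag{4}$$
The first term does not contain the unknown gate, and the second does not contain the unknown generalist. So an inaccurate model can be detected by a search over $\mathcal G$ alone or over the local dictionaries alone.

Hard routers have infinite odds, so we cap the odds at a level $M$. The cap costs $O(1/M)$, while local estimation error and approximation error are multiplied by $M$. Balancing these costs produces a square root.

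### 3.3. Our Algorithm

Fix $\varepsilon\in(0,1]$ and set
$$M=\frac1\varepsilon,\qquad \gamma=\frac1{2000B^2M},\qquad a_\eta=\min\Big\{M,\frac{\pi_\eta}{1-\pi_\eta}\Big\},$$
with $1/0=\infty$. Half of the examples provide a pool $z'_1,\dots,z'_T$. The others are processed one at a time. Pseudo-code is in Appendix A.

**Prediction.** Given a shared expert $q$ and local weights $w_{i,\eta}\ge0$, the model is
$$h(i,x)=\frac{q(x)+\sum_{\eta\in\mathcal H_i}w_{i,\eta}a_\eta(x)s_\eta(x)}{1+\sum_{\eta\in\mathcal H_i}w_{i,\eta}a_\eta(x)}.\tag{5}$$
This is a softmax mixture in which the generalist has routing score zero. On example $t$, write $h_t$ for its output and $\rho_t=e_{y_t}-p_{h_t}$ for the residual, where $e_y$ is a standard basis vector.

**Local Update.** The active user $i$ updates
$$w_{i,\eta}\leftarrow w_{i,\eta}\big(1+\gamma u_t(\eta)\big),\qquad u_t(\eta)=a_\eta(x_t)\langle\rho_t,s_\eta(x_t)-h_t\rangle.\tag{6}$$

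**Shared Update.** Generalists are scored by $L_t(g)=\sum_{r\le t}\langle\rho_r,g(x_r)\rangle$. The next shared expert is an average of $\lceil1/\varepsilon\rceil$ perturbed maximizers of this score.

The residuals in $L_t$ are *not multiplied by the generalist's gate*, as they would be under backpropagation. The generalist therefore keeps learning from tokens that are currently routed away from it.

### 3.4. Convergence Results

**Theorem 3.1 (Learning with Arbitrary Routers).** *Algorithm 1 makes $T\lceil1/\varepsilon\rceil$ oracle calls, and its output satisfies*
$$\mathbb E R\le CB^2\Big(\varepsilon+\frac\Gamma\varepsilon\Big).$$
*If $\Gamma\le1$, the choice $\varepsilon=\sqrt\Gamma$ gives $\mathbb ER\le CB^2\sqrt\Gamma$ with at most $2T^{3/2}$ calls.*

The proof is in Appendix B. For $\Delta=0$ and $d_i\le d$, risk $O(B^2\varepsilon)$ thus requires $O((D/N+d)/\varepsilon^2)$ tokens per user on average. The local update passes over $\mathcal H_i$, which is expensive for large dictionaries. Oracles can replace this step, at a cost in the exponent.

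**Theorem 3.2 (Oracles for All Classes).** *Let $k_i=1$ for all $i$. Suppose that each $\mathcal H_i$ is available through an oracle minimizing sums $\sum_l c_l(\pi_\eta(x_l),s_\eta(x_l))$. If $\Gamma\le\varepsilon^6\le1$, then $\mathbb ER\le CB^2\varepsilon$ is achievable with $O(T/\varepsilon^3)$ calls to each oracle and no enumeration. Each user's final model has $O(\varepsilon^{-3})$ gated specialists.*

Identity (3) also tells us when plain alternation succeeds. Write the local model of user $i$ as a pair $(a_i,b_i)$, with output $(g+b_i)/(1+a_i)$.

**Assumption 1 (Convex Classes and Soft Routing).** The class $\mathcal G$ is compact and convex, in place of being finite. Each $(a_i,b_i)$ ranges over a compact convex set on which $0\le a_i(x)\le M$ and $\|b_i(x)\|\le Ba_i(x)$. Some model in these classes has zero risk.

Bounded linear experts with bounded linear softmax scores give classes of this form, provided that routers have biases and the number of specialists is unrestricted. The local set is then the convex hull of the pairs $(e^{\langle\phi,x\rangle},e^{\langle\phi,x\rangle}s(x))$.

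**Theorem 3.3 (Global Convergence of Alternating Minimization).** *Under Assumption 1, start from any generalist. Alternately minimize $R$ over the local models and over the generalist. After the $t$-th local step, the risk is at most $4B^2(1+M)^2/t$.*

The proof is in Appendix C. The blocks differ from those of Fan et al. (2025), since a local step optimizes the router together with its specialists.

Hard routing can trap alternation. If the generalist is poor, a user may switch it off, after which every generalist is a best response. Theorem 3.1 covers this case as well.

## 4. Lower Bounds

### 4.1. Setup

We take $N$ equally likely users, put $n=T/N$, and set $V=2$, $B=1$ and $k_i=1$. The learner sees all the data, the distribution $\mu$ and the dictionaries. It may compute without limit and output any predictor. Its only restriction is that it accesses $\mathcal G$ through at most $Q\ge1$ oracle calls. An instance includes the oracle's rule for breaking ties.

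### 4.2. The Square Root Is Necessary

**Theorem 4.1 (Matching Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $\Delta\in[0,1]$ and*
$$C_0\log(2TQ)\le d\le n,\qquad C_0\,n\log(2Q)\le D\le T.\tag{7}$$
*For every randomized learner there is an instance with $\log|\mathcal G|\le D$, all $d_i\le d$, and best mixture risk at most $\Delta$, on which*
$$\mathbb ER\ge c\sqrt{\Delta+\frac{D+Nd}{T}}.$$

The proof is in Appendix D. Up to logarithmic factors, (7) describes the regime that motivates collaboration. A user has enough data for a local model but too little for the generalist, while all users together have enough for both. In this regime, for $Q\ge2T^{3/2}$, Theorems 3.1 and 4.1 show that the minimax risk is
$$\Theta(\sqrt\Gamma).$$

### 4.3. Result Analysis

**Why the Oracle Loses a Square Root.** In our instances, each user follows the generalist on one hidden topic out of $m$. An oracle query can expose the generalist only if its posterior mean is large. We keep this mean small in three ways:

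- dilute it with noise, which works for $1/m\asymp\sqrt{D/T}$;
- cancel it with a small model error, which works for $1/m\asymp\sqrt\Delta$;
- cancel it with a specialist too weak to identify, which works for $1/m\asymp\sqrt{d/n}$.

In each case the learner fails on the hidden topic, at a cost of order $1/m$.

**The Role of a Single Generalist.** Identity (3) removes the gate from exactly one expert. As a by-product, our construction shows that this restriction matters. Under (7), if personal routers may choose between two generalists from $\mathcal G$, every learner has risk at least $1/64$ on some well-specified instance (Appendix D.4).

## 5. Conclusions

Learning one generalist with personally routed specialists reduces to training the generalist alone, and the optimal reduction turns the statistical bound $\Gamma$ into $\sqrt\Gamma$.

Our results concern one mixture layer at the logits and risk averaged over users, with equal training and target distributions. We do not optimize communication. The lower bound is black-box, so methods that exploit a particular class may do better. The optimal exponent in the setting of Theorem 3.2 remains open.

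## Impact Statement

This work is theoretical. Routers and specialists stay local, but oracle queries depend on users' examples. We make no claim of privacy or of robustness to malicious users.

## A. Our Algorithm

We view generalists as functions of $z=(i,x)$ that ignore $i$.

**Procedure** $\mathrm{Ensemble}(\mathcal F,L,\beta)$, for a class $\mathcal F$ and a score $L:\mathcal F\to\mathbb R$.

1. Set $J=\lceil1/\beta\rceil$ and $\bar g_0=0$.
2. For $j=1,\dots,J$, draw fresh independent standard Gaussian vectors $\sigma_1,\dots,\sigma_T$ and compute
$$g_j\in\arg\max_{g\in\mathcal F}\Big\{L(g)+\sum_{l=1}^T\langle\sigma_l-\beta\bar g_{j-1}(z'_l),\,g(z'_l)\rangle\Big\},\qquad \bar g_j=\frac1j\sum_{r\le j}g_r.$$
3. Return $\bar g_J$.

**Algorithm 1.**

1. Set $L_0=0$ and $w_{i,\eta}=1/|\mathcal H_i|$.
2. For $t=1,\dots,T$:
   - Compute $q_t=\mathrm{Ensemble}(\mathcal G,L_{t-1},\varepsilon)$ and form model (5).
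   - Receive $(z_t,y_t)$ and compute $\rho_t$.
   - Apply (6), and set $L_t(g)=L_{t-1}(g)+\langle\rho_t,g(z_t)\rangle$.
3. Return the model formed in a uniformly random round.

Each maximization is one oracle call with linear losses.

## B. Proofs of the Upper Bounds

Vector norms are Euclidean unless indicated otherwise. Model (5) is a convex combination of experts, so $\|h_t\|\le B$. Also $\|\rho_t\|\le\sqrt2$. We use the standard inequalities
$$\|P-p\|_1^2\le2\,\mathrm{KL}(P\|p),\qquad \sum_y\big(\sqrt{P(y)}-\sqrt{p(y)}\big)^2\le\mathrm{KL}(P\|p).$$

### B.1. Decoupling with Capped Odds

**Lemma 1.** *Fix a context. Let $g,s,h$ have norm at most $B$, and let $\pi\in[0,1]$. Put $h^\star=(1-\pi)g+\pi s$ and $a=\min\{M,\pi/(1-\pi)\}$. For $y\sim P$, put $\rho=e_y-p_h$ and $u=a\langle\rho,s-h\rangle$. Then*
$$\mathbb E\big[\langle\rho,g-h\rangle+u-\gamma u^2\big]\ge\frac12\mathrm{KL}(P\|p_h)-3M\,\mathrm{KL}(P\|p_{h^\star})-\frac{9B^2}M.$$

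*Proof.* Write $p=p_h$, $f=p_{h^\star}$, $Z=1+a$ and $\ell=\log(f/p)$. Put
$$K=\mathrm{KL}(P\|p),\qquad K^\star=\mathrm{KL}(P\|f),\qquad K'=\mathrm{KL}(p\|f).$$
The vector $\ell$ equals $h^\star-h$ minus a constant that lies between the extreme coordinates of $h^\star-h$. Hence $|\ell|\le\sqrt2\|h^\star-h\|\le3B$, and so $K'\le3B$. Moreover,
$$\langle\rho,h^\star-h\rangle=\ell(y)+K',\qquad \mathbb E\langle\rho,h^\star-h\rangle=K-K^\star+K'.$$

*First moment.* We have
$$(g-h)+a(s-h)=Z(h^\star-h)+v,\qquad v=(\pi-a(1-\pi))(g-s).$$
Here $\|v\|\le2B$, and $v=0$ unless $a=M$. When $a=M$,
$$|\langle P-p,v\rangle|\le2B\sqrt{2K}\le ZK/4+8B^2/M.$$
So in all cases
$$\mathbb E[\langle\rho,g-h\rangle+u]\ge Z(K-K^\star+K')-ZK/4-8B^2/M.\tag{8}$$

*Second moment.* The inequality $1-e^{-r}\ge r/(1+r)$ for $r\ge0$ gives, coordinatewise,
$$f\ell^2\le(2+|\ell|)^2(\sqrt f-\sqrt p)^2\le25B^2(\sqrt f-\sqrt p)^2.$$
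We also have $\sum_y(\sqrt f-\sqrt p)^2\le2(K+K^\star)$ and $P\le2(\sqrt P-\sqrt f)^2+2f$. Therefore
$$\mathbb E\ell(y)^2\le18B^2K^\star+100B^2(K+K^\star),$$
and so $\mathbb E\langle\rho,h^\star-h\rangle^2\le236B^2(K+K^\star+K')$.

Since $\|a(s-h^\star)\|=a(1-\pi)\|s-g\|\le2B$, it follows that
$$\mathbb Eu^2\le16B^2+472a^2B^2(K+K^\star+K').$$
By $a\le M$ and the choice of $\gamma$,
$$\gamma\,\mathbb Eu^2\le B^2/M+\tfrac Z4(K+K^\star+K').$$
Subtracting this from (8) leaves at least $ZK/2-\frac54ZK^\star-9B^2/M$. Finally, $1\le Z\le2M$. ∎

### B.2. The Local Update

Fix a best mixture (2). For the user $i$ active in round $t$, define
$$u_t^\star=\sum_{\eta\in\mathcal S_i}u_t(\eta),\qquad \bar u_t=\sum_{\eta\in\mathcal H_i}w_{i,\eta}u_t(\eta),$$
using the weights before the update.

**Lemma 2.** *On every sequence, $\sum_t\big(u_t^\star-\gamma(u_t^\star)^2-\bar u_t\big)\le\gamma^{-1}\sum_i d_i$.*

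*Proof.* Restrict all sums to the rounds of user $i$. We have $|\gamma u_t(\eta)|\le3\gamma MB\le1/2$, so the weights stay positive. Their final sum is $1+\gamma\sum_t\bar u_t$.

Use $w\ge\log w$, and $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. The final weights then satisfy
$$1+\gamma\sum_t\bar u_t\ge\sum_{\eta\in\mathcal S_i}\log w_{i,\eta}\ge-k_i\log|\mathcal H_i|+\gamma\sum_tu_t^\star-\gamma^2\sum_t(u_t^\star)^2.$$
In the last step, at most one member of $\mathcal S_i$ has $u_t(\eta)\ne0$ in each round. Now use $1+k_i\log|\mathcal H_i|\le d_i$ and sum over users. ∎

### B.3. The Shared Update

We show that the computed experts stay close, in squared norm, to a sequence with low regret. This suffices because the mean residual is itself controlled by the risk.

**Lemma 3.** *Let $\mathcal F$ be a class of functions of $z$ with values in the radius-$B$ ball of a finite-dimensional Euclidean space. Let $\log|\mathcal F|\le D$, $D\ge1$ and $\beta\in(0,1]$. In round $t$, compute $q_t=\mathrm{Ensemble}(\mathcal F,L_{t-1},\beta)$, draw a fresh $z_t\sim\mu$, and receive any $\rho_t$ with $\|\rho_t\|\le2$. Here $L_t(g)=\sum_{r\le t}\langle\rho_r,g(z_r)\rangle$.*

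*Put $\omega=B^2(\beta+D/(\beta T))$. There are $q_t^\circ\in\operatorname{conv}\mathcal F$, determined by the pool and $L_{t-1}$, such that for all $g\in\mathcal F$ and all $t$,*
$$\frac1T\,\mathbb E\sum_{r=1}^T\langle\rho_r,g(z_r)-q_r^\circ(z_r)\rangle\le C\omega,\qquad \mathbb E\|q_t-q_t^\circ\|_\mu^2\le C\omega.$$

*Proof.* Write $\langle\cdot,\cdot\rangle_\mu$ and $\langle\cdot,\cdot\rangle_U$ for inner products averaged over $\mu$ and over the pool. Let $g^U$ stack the values of $g$ on the pool, so that $\|g^U\|^2=T\|g\|_U^2\le TB^2$. Define
$$\xi=\max_{g,g'\in\mathcal F}|\langle g,g'\rangle_\mu-\langle g,g'\rangle_U|.$$
Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\xi\le B^2\sqrt{6D/T}\le C\omega$. By bilinearity,
$$\|q-q'\|_\mu^2\le\|q-q'\|_U^2+4\xi\qquad\text{for all }q,q'\in\operatorname{conv}\mathcal F.\tag{9}$$

Fix the pool and let $\tau=4B$. For a stacked standard Gaussian $\sigma$, define
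$$\Phi_0(L)=\mathbb E_\sigma\max_g\big(L(g)+\langle\sigma,g^U\rangle\big),\qquad \Phi(L)=\tau\,\mathbb E_\sigma\log\sum_ge^{(L(g)+\langle\sigma,g^U\rangle)/\tau}.$$
Then $\Phi_0\le\Phi\le\Phi_0+\tau D$ and $\Phi_0(0)\le B\sqrt{2TD}$. Let $\nu$ be the distribution on $\mathcal F$ proportional to the summands in $\Phi$. Let $g_\nu$ be its mean, and put $q_L=\mathbb E_\sigma g_\nu$.

*Step 1: stability.* The Jacobian of $g_\nu^U$ in $\sigma$ is $\operatorname{Cov}_\nu(g^U)/\tau$. Gaussian integration by parts gives, for every $L$,
$$\frac T\tau\,\mathbb E_\sigma\mathbb E_\nu\|g-g_\nu\|_U^2=\mathbb E_\sigma\langle\sigma,g_\nu^U\rangle\le B\sqrt{2TD}.\tag{10}$$
Let $L'(g)=L(g)+\langle\rho,g(z)\rangle$ with $\|\rho\|\le2$. We have $|\langle\rho,g(z)-g_\nu(z)\rangle|\le\tau$. Since $e^r\le1+r+r^2$ for $|r|\le1$,
$$\Phi(L')\le\Phi(L)+\langle\rho,q_L(z)\rangle+\frac4\tau\,\mathbb E_\sigma\mathbb E_\nu\|g(z)-g_\nu(z)\|^2.\tag{11}$$
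The last term does not depend on $\rho$. By (9) and (10), its mean over $z\sim\mu$ is at most $4B\sqrt{2D/T}+4\xi/B$, for every $L$.

*Step 2: regret.* Write $L\oplus v$ for the score $g\mapsto L(g)+\langle v,g^U\rangle$, and define
$$\Psi(L)=\min_v\Big\{\Phi(L\oplus v)+\frac{\|v\|^2}{2\beta}\Big\}.$$
Let $v_t$ be the unique minimizer for $L_{t-1}$, and put $q_t^\circ=q_{L_{t-1}\oplus v_t}$. Stationarity gives $v_t=-\beta(q_t^\circ)^U$.

Use $v_t$ as a candidate in $\Psi(L_t)$ and apply (11). Since $z_t$ is fresh,
$$\mathbb E\Psi(L_t)\le\mathbb E\Psi(L_{t-1})+\mathbb E\langle\rho_t,q_t^\circ(z_t)\rangle+C\omega.$$
At the start, $\Psi(0)\le B\sqrt{2TD}+\tau D\le CT\omega$. At the end, for every $g$,
$$\Psi(L_T)\ge\min_v\Big\{L_T(g)+\langle v,g^U\rangle+\frac{\|v\|^2}{2\beta}\Big\}\ge L_T(g)-\frac{\beta TB^2}2.$$
Telescoping proves the first claim.

*Step 3: tracking.* Fix round $t$, write $L=L_{t-1}$, and condition on the first $j-1$ steps of Ensemble. Put $v=-\beta\bar g_{j-1}^U$. The vector $\mathbb Eg_j^U$ is a subgradient of $\Phi_0(L\oplus\cdot)$ at $v$. The vector $(q_t^\circ)^U$ is the gradient of $\Phi(L\oplus\cdot)$ at $v_t$. Adding the two convexity inequalities and using $0\le\Phi-\Phi_0\le\tau D$ yields
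$$\langle\mathbb Eg_j^U-(q_t^\circ)^U,\,v_t-v\rangle\le\tau D.$$
Equivalently,
$$\langle\mathbb Eg_j-q_t^\circ,\,\bar g_{j-1}-q_t^\circ\rangle_U\le\frac{\tau D}{\beta T}.$$
Hence $S_j=j(\bar g_j-q_t^\circ)$ satisfies
$$\mathbb E\|S_j\|_U^2\le\mathbb E\|S_{j-1}\|_U^2+2(j-1)\frac{\tau D}{\beta T}+4B^2.$$
Summing over $j$ gives $\mathbb E\|q_t-q_t^\circ\|_U^2\le\tau D/(\beta T)+4B^2/J\le C\omega$. The second claim follows from (9). ∎

### B.4. Proof of Theorem 3.1

Let $K_t=\mathrm{KL}(P_{z_t}\|p_{h_t})$. The model formed in round $t$ is independent of example $t$. So the expected risk of the output is $\bar R=T^{-1}\sum_t\mathbb EK_t$.

Clearing the denominator in (5) and taking the inner product with $\rho_t$ gives
$$\langle\rho_t,q_t(x_t)-h_t\rangle+\bar u_t=0.\tag{12}$$
Apply Lemma 1 to $g^\star$ and the member of $\mathcal S_i$ whose gate is positive at $x_t$. If there is none, take $\pi=0$ and $s=0$. Subtracting (12), we get
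$$\frac12\mathbb EK_t\le3M\Delta+\frac{9B^2}M+\mathbb E\langle\rho_t,g^\star(x_t)-q_t(x_t)\rangle+\mathbb E\big[u_t^\star-\gamma(u_t^\star)^2-\bar u_t\big].$$

Take $q_t^\circ$ from Lemma 3 with $\mathcal F=\mathcal G$ and $\beta=\varepsilon$. Both $q_t$ and $q_t^\circ$ are determined before example $t$. Averaging over $y_t$ and applying Pinsker's inequality,
$$\mathbb E\langle\rho_t,q_t^\circ(x_t)-q_t(x_t)\rangle\le\mathbb E\big[\sqrt{2K_t}\,\|q_t^\circ(x_t)-q_t(x_t)\|\big]\le\frac14\mathbb EK_t+2\,\mathbb E\|q_t^\circ-q_t\|_\mu^2.$$
Average over $t$ and use both claims of Lemma 3. This gives
$$\frac{\bar R}4\le CB^2\Big(\varepsilon+\frac{\Delta+D/T}{\varepsilon}\Big)+\frac1T\,\mathbb E\sum_t\big[u_t^\star-\gamma(u_t^\star)^2-\bar u_t\big].\tag{13}$$
By Lemma 2, the last term is at most $2000B^2\sum_id_i/(\varepsilon T)$. This proves the risk bound. The count of oracle calls for $\varepsilon=\sqrt\Gamma$ follows from $\Gamma\ge1/T$. ∎

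### B.5. Proof of Theorem 3.2

Inequality (13) holds for any nonnegative local weights that are chosen before each example. We replace update (6) by a second use of Ensemble.

Add a specialist with zero gate to each dictionary. For each tuple $(\eta_1,\dots,\eta_N)$, define
$$f(i,x)=\frac1{2M}\big(a_{\eta_i}(x)s_{\eta_i}(x),\;Ba_{\eta_i}(x)\big)\in\mathbb R^{V+1}.$$
These functions have norm at most $B$ and form a class $\mathcal F$ with $\log|\mathcal F|\le\sum_id_i$. A linear objective over $\mathcal F$ separates across users. It is therefore maximized by one call to each local oracle, followed by a comparison with the zero gate.

Run Ensemble on $\mathcal F$ with $\beta=\varepsilon^3$ and residuals
$$\rho'_t=\big(\rho_t,\,-\langle\rho_t,h_t\rangle/B\big),\qquad\|\rho'_t\|\le2.$$
Let $f_t$ be its output. Let $w_{i,\eta}$ be the fraction of ensemble members whose $i$-th component is $\eta$. If $f^\star$ represents the best mixture, then
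$$u_t^\star-\bar u_t=2M\langle\rho'_t,f^\star(z_t)-f_t(z_t)\rangle.$$

Lemma 3 supplies a sequence $f_t^\circ$, with $\omega\le2B^2\varepsilon^3$. The mean of $\rho'_t$ over $y_t$ has norm at most $2\sqrt{K_t}$, so
$$2M\,\mathbb E\langle\rho'_t,f_t^\circ(z_t)-f_t(z_t)\rangle\le\frac18\mathbb EK_t+32M^2\,\mathbb E\|f_t^\circ-f_t\|_\mu^2.$$
The last term of (13) is thus at most $\bar R/8+CM^2\omega\le\bar R/8+CB^2\varepsilon$. Rearranging proves the risk bound. Each user has at most $\lceil\varepsilon^{-3}\rceil$ nonzero weights. ∎

## C. Alternating Minimization Convergence

We prove Theorem 3.3. Let $(g,a,b)$ be the model after the $t$-th local step, with output $h$ and risk $R_t$. Let $(g^\star,a^\star,b^\star)$ have zero risk. Along the segment between them, the initial derivative of the output is
$$\frac{(g^\star-g)+(b^\star-b)-(a^\star-a)h}{1+a}=\frac{1+a^\star}{1+a}(h^\star-h).$$
Put $\lambda=1/(1+M)$. The initial derivative of the risk is
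$$-\mathbb E\Big[\frac{1+a^\star}{1+a}\big(\mathrm{KL}(P_z\|p_h)+\mathrm{KL}(p_h\|P_z)\big)\Big]\le-\lambda R_t.$$
The local models are optimal over convex sets, so their contribution to this derivative is nonnegative. The derivative in the direction $g^\star-g$ alone is therefore at most $-\lambda R_t$.

The Hessian of log-sum-exp is at most $I/2$, and $h$ is affine in $g$. Hence $R_t\le B^2$, and for every $r\in[0,1]$,
$$R_{t+1}\le R\big(g+r(g^\star-g),a,b\big)\le R_t-r\lambda R_t+r^2B^2.$$
Taking $r=\lambda R_t/(2B^2)$ gives $R_{t+1}\le R_t-\lambda^2R_t^2/(4B^2)$. While the risks are positive, this implies $1/R_{t+1}\ge1/R_t+\lambda^2/(4B^2)$. Since $R_1\le B^2$, we obtain $R_t\le4B^2/(\lambda^2t)$. ∎

## D. Proof of the Lower Bound

A *halfspace* is a subset of a sign cube defined by one strict or weak affine inequality. This includes the empty set and the whole cube. By Sauer's lemma, $\{\pm1\}^\Lambda$ has at most $2^{(\Lambda+1)^2}$ halfspaces.

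### D.1. A Class of Decoys

**Lemma 4.** *For every $\kappa>0$ there is a set $\mathcal G_0=-\mathcal G_0\subseteq\{\pm1\}^\Lambda$ with $\log|\mathcal G_0|\le19\kappa+C\log(2\Lambda)$ whose convex hull contains every $v\in[-1,1]^\Lambda$ with $\|v\|^2\le\kappa$.*

*Proof.* Fix such a $v$ and any $w\in\mathbb R^\Lambda$. Let $g$ be uniform on the cube. Make each coordinate with $v_x^2>1/8$ a singleton group. Greedily divide the other coordinates into groups $I$ with $\|v_I\|^2\le1/4$, all but one of which have $\|v_I\|^2>1/8$. There are at most $8\kappa+1$ groups in total.

For a singleton, $w_xg_x\ge w_xv_x$ with probability at least $1/2$. For the other groups, $\langle w_I,v_I\rangle\le\|w_I\|/2$ and $\mathbb E\langle w_I,g_I\rangle^4\le3\|w_I\|^4$. The Paley–Zygmund inequality and symmetry give $\langle w_I,g_I\rangle\ge\|w_I\|/2$ with probability at least $3/32$. By independence,
$$\Pr\big(\langle w,g\rangle\ge\langle w,v\rangle\big)\ge p_0:=(3/32)^{8\kappa+1}.$$

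By a union bound, $\lceil(\Lambda+1)^2/p_0\rceil$ uniform points meet every halfspace of measure at least $p_0$ with positive probability. Let $\mathcal G_0$ consist of such points and their negatives. No $w$ strictly separates any admissible $v$ from $\mathcal G_0$, so $v\in\operatorname{conv}\mathcal G_0$. ∎

**Lemma 5.** *Let $\mathcal G_0$ be as in Lemma 4. Let $g$ be a random sign vector made of independent blocks of size at most $4n$, with $\|\mathbb Eg\|\le\sqrt\kappa/2$. Every halfspace $A$ disjoint from $\mathcal G_0$ satisfies*
$$\Pr(g\in A)\le e^{-\kappa/(32n)}.$$

*Proof.* Assume that the probability is positive. The vector $v=\mathbb E[g\mid g\in A]$ lies in $[-1,1]^\Lambda$ and satisfies the inequality defining $A$. It is therefore outside $\operatorname{conv}\mathcal G_0$. Hence $\|v\|>\sqrt\kappa$ and $\|v-\mathbb Eg\|\ge\sqrt\kappa/2$.

For any $w$, Jensen's inequality and Hoeffding's lemma on each block $I$ give
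$$\Pr(g\in A)\,e^{\langle w,v-\mathbb Eg\rangle}\le\mathbb Ee^{\langle w,g-\mathbb Eg\rangle}\le e^{\frac12\sum_I\|w_I\|_1^2}\le e^{2n\|w\|^2}.$$
Take $w=(v-\mathbb Eg)/(4n)$. ∎

### D.2. The Instances

Use labels $y\in\{\pm1\}$ and set $h_0=0$. We describe a prediction by its label mean. Every mean in $[-1/2,1/2]$ is realized by logits of the form $(r,-r)$ with norm at most $(\log3)/\sqrt2<1$. We identify a sign function $g$ with the expert of mean $g/2$.

Let $\mathcal X=[N]\times[m]\times[400T^2]$, with coordinates called user, topic and index. The contexts of user $i$ are uniform among those with first coordinate $i$. Each user has an independent uniform hidden topic $\theta_i\in[m]$. For a random sign function $g^\star$, the labels satisfy
$$\mathbb E[y\mid x]=\begin{cases}g^\star(x)/2&\text{on the user's hidden topic},\\-\delta g^\star(x)&\text{on all other topics}.\end{cases}$$
Set $\kappa=D/40$ and $\Lambda=|\mathcal X|$. Take $\mathcal G_0$ from Lemma 4 and let $\mathcal G=\mathcal G_0\cup\{g^\star,-g^\star\}$.

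We use one of three constructions, according to which of $D/T$, $\Delta$ and $d/n$ is largest.

**(a) The shared term.** Take $m=\lceil\sqrt{2T/\kappa}\rceil$, $\delta=0$ and $g^\star$ uniform. The dictionary has one member for each topic. Its gate is zero on that topic and one elsewhere, and its expert has mean zero. The best mixture has zero risk.

**(b) The approximation term.** Take $m=1+\lceil\Delta^{-1/2}\rceil$, $\delta=1/(2(m-1))$ and $g^\star$ uniform. Use the dictionary of (a). The best mixture has risk at most $\delta^2\le\Delta$.

**(c) The local term.** Take $m=1+\lceil\sqrt{4n/d}\rceil$ and $\delta=1/(2(m-1))$. Draw a public codebook of $W=\lceil e^{d/2}\rceil$ independent uniform sign functions $r_1,\dots,r_W$. Each user draws a hidden uniform index $j_i\in[W]$.

On the hidden topic, $g^\star$ consists of fresh uniform signs. On the user's other topics, $g^\star=r_{j_i}$. The dictionary pairs each gate from (a) with each expert of mean $-\delta r_j$. The best mixture has zero risk.

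In each case, $1/m\ge c\sqrt{\Delta+D/T+d/n}$. For large $C_0$, condition (7) gives $2\le m\le T$ and $\Lambda\le400T^4$. It then gives $\log|\mathcal G|\le D$ and $d_i\le d$.

Let $\mathcal E$ be the event that the sampled contexts are distinct and that no user has more than $4n$ examples. A union bound and a Chernoff bound give
$$\Pr(\mathcal E^c)\le1/200+Ne^{-2n/3}\le1/100.$$

### D.3. The Posterior of the Generalist

Let $\mathcal D$ denote the sample, together with the codebook in case (c).

**Lemma 6.** *For any fixed sampled contexts satisfying $\mathcal E$,*
$$\mathbb E\max_{A\cap\mathcal G_0=\emptyset}\Pr(g^\star\in A\mid\mathcal D)\le\frac1{20Q},$$
*where the maximum is over halfspaces.*

*Proof. Cases (a) and (b).* The contexts are distinct, so the labels are independent uniform signs whatever the hidden topics are. Given the labels, the hidden topics therefore remain independent and uniform.

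The posterior of $g^\star$ has one independent block for each user's sampled contexts, and independent uniform signs elsewhere. At a sampled context with label $y$, its mean is
$$y\Big(\frac1{2m}-\delta\,\frac{m-1}m\Big).$$
In (a), the mean vector has norm $\sqrt{2T}/(2m)\le\sqrt\kappa/2$. In (b), it is zero, and this holds for any $m\ge2$ with $\delta=1/(2(m-1))$. Lemma 5 bounds the maximum by $e^{-\kappa/(32n)}$, for every label sequence.

*Case (c).* We compare with the process in (b) for the same $m$ and $\delta$. Fix a user $i$ with $n_i\le4n$ sampled contexts and a label vector $\mathbf y$. Let $\nu_{i,\mathbf y}$ and $\tilde\nu_{i,\mathbf y}$ be the posteriors in (b) and (c) of $g^\star$ restricted to all contexts of this user. For a halfspace $A$ on those coordinates, put
$$F_A(r)=2^{n_i}\Pr(\text{labels}=\mathbf y,\ g^\star\in A\mid\text{the user's codeword is }r).$$
Write $F$ for this function when $A$ is the whole cube. A uniform codeword generates exactly process (b). So $\mathbb E_rF_A=\nu_{i,\mathbf y}(A)$ and $\mathbb E_rF=1$. Furthermore,
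$$0\le F_A(r)\le F(r)=\mathbb E_{\theta_i}\prod_{t:\ \mathrm{topic}(x_t)\ne\theta_i}\big(1-\delta r(x_t)y_t\big),$$
where the product is over this user's examples. By Jensen's inequality, $\mathbb E_rF^2\le(1+\delta^2)^{4n}\le e^{d/4}$.

Let $\bar F_A$ and $\bar F$ be the averages of $F_A$ and $F$ over the codebook. Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_A|\bar F_A-\nu_{i,\mathbf y}(A)|\le\frac{C\Lambda}W\,\mathbb E\sqrt{\sum_jF(r_j)^2}\le C\Lambda e^{-d/8}=:\zeta.$$
Given the codebook, $\mathbf y$ has probability $2^{-n_i}\bar F$, and $\tilde\nu_{i,\mathbf y}(A)=\bar F_A/\bar F$. Also,
$$\bar F\,|\tilde\nu_{i,\mathbf y}(A)-\nu_{i,\mathbf y}(A)|\le|\bar F_A-\nu_{i,\mathbf y}(A)|+|\bar F-1|.$$
Take the maximum over $A$, multiply by $2^{-n_i}$, sum over $\mathbf y$, and average over the codebook. Under process (c), this gives
$$\mathbb E\max_A|\tilde\nu_{i,\mathbf y}(A)-\nu_{i,\mathbf y}(A)|\le2\zeta.$$

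Both full posteriors are products over users. Fixing the coordinates of all other users in a halfspace leaves a halfspace. Replacing the factors one at a time thus shows that the expected maximal discrepancy on halfspaces is at most $2N\zeta$.

In all three cases, the quantity in the lemma is at most
$$e^{-D/(1280n)}+CN\Lambda e^{-d/8}.$$
Since $N\Lambda\le400T^5$, condition (7) makes this at most $1/(20Q)$ for large $C_0$. ∎

### D.4. Proof of Theorem 4.1

The oracle answers each query with a fixed minimizer over $\mathcal G_0$, unless $g^\star$ or $-g^\star$ is strictly better. Consider a simulated run in which all answers come from $\mathcal G_0$, stopped after at most $Q$ calls. Its queries and output depend only on $\mathcal D$ and the learner's random seed.

On sign functions, every sum of per-context losses is affine. Thus $g^\star$ beats all of $\mathcal G_0$ on a query exactly when it lies in a certain halfspace disjoint from $\mathcal G_0$. Since $\mathcal G_0$ is symmetric, the event that $-g^\star$ wins has the same form. By Lemma 6, the real and simulated runs differ with probability at most
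$$\frac1{100}+\frac{2Q}{20Q}=0.11.$$

Draw a test context $x$ by choosing a uniform user, that user's hidden topic, and a uniform index. With probability at least $199/200$, this index does not occur in the sample. In that event, $g^\star(x)$ is a uniform sign conditionally on $x$, $\mathcal D$ and the seed.

Call a prediction *wrong* if its mean times $g^\star(x)$ is nonpositive. The simulated prediction is wrong with probability at least $199/400$. The real prediction is therefore wrong with probability at least $1/4$.

A wrong prediction is at total variation distance at least $1/4$ from the truth, so its divergence is at least $1/8$. Hidden topics have total mass $1/m$. Hence
$$\mathbb ER\ge\frac1{32m}\ge c\sqrt{\Delta+\frac{D+Nd}T}.$$
This expectation includes the random instance, so some fixed instance attains the bound. ∎

**Two Generalists.** Apply the same argument to process (b) with $m=2$ and $\delta=1/2$. Each user then follows $g^\star$ on one topic and $-g^\star$ on the other. A personal router between two generalists represents this exactly, while $\mathbb ER\ge1/64$. This proves the claim in Section 4.3.
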